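# Limited Partnership Agreements with Many Projects

Claude

*Autonomous unpublished manuscript*

## Abstract

A fund manager can be paid project by project or on her fund as a whole. Which is the cheaper way to make her work on every project and invest only in the good ones? Abbas Rezaei (2021) studies this question for two projects. I treat any number of heterogeneous projects in the same model.

The whole-portfolio rent falls strictly along a one-parameter scaling of the joint probabilities that extends the two-project correlation parameter, provided all projects can be good at once. One threshold then separates the two methods. Other increases in correlation can favor deal-by-deal pay, already with three projects.

Under a stochastic dominance condition I find an optimal whole-portfolio contract in closed form: pay is geometric up to a hurdle, with a full catch-up above it. For distributions with full support, the condition is also necessary for this form to be optimal at all effort costs. Finally, if projects are independent up to a common shock, and effort costs and profit margins are bounded away from zero, I determine the exponentially small rent of a large fund up to a constant factor.

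## 1 Introduction

A private equity fund usually pays its manager, the general partner (GP), in one of two ways. Under the deal-by-deal method each investment carries its own compensation. Under the whole-portfolio method compensation depends on the result of the fund. The investor, or limited partner (LP), sees neither how hard the GP searches for projects nor what she learns about them. The method of payment determines how much rent he must leave her.

Abbas Rezaei (2021) compares the methods for two projects with equal effort costs. The main result there (Propositions 2 and 3) has two parts. The optimal whole-portfolio contract is geometric in the number of successes. Its cost falls with the correlation between the projects, so it is preferred above a threshold.

Neither part extends automatically to $n$ projects. The GP can neglect any subset of them, and their dependence is no longer described by one number. Moreover, a geometric schedule can promise her more for an extra success than that success brings in, which the model forbids.

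I study the $n$-project problem with unequal effort costs and with this last constraint enforced. As in the two-project analysis, each method is judged by the least rent at which it induces effort on every project and investment in exactly the good ones. I do not optimize over other strategies that the LP might induce.

First, I identify when the optimal contract has a simple form. In a *catch-up contract*, pay grows geometrically up to a hurdle, and the GP receives the whole of each further gain. I compute the cheapest such contract and show that it is optimal under a dominance condition on the distribution of project qualities. With full support, this condition is necessary and sufficient for optimality at all effort costs (Proposition 2). It holds for every two-project distribution and for projects that are independent up to a common shock. The formula also covers affiliated projects when the catch-up region is empty (Proposition 3).

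Second, I prove the threshold theorem for every $n$ (Proposition 5). Take any joint distribution under which all projects can be good at once, and multiply the probability that any $k$ given projects are good by $\rho^{k-1}$. For two projects this is the original correlation parameter. The optimal rent is strictly decreasing in $\rho$. The proof transports contracts from one distribution to another, so it applies even where no closed form is available.

Third, I study large funds with a common shock, assuming that effort costs and profit margins are bounded away from zero. Whole-portfolio contracting then wins, and I find its rent up to a constant factor (Proposition 7). Two examples show that the restrictions on dependence matter: a rise in correlation of another kind can reverse the ranking in favor of deal-by-deal contracting (Proposition 8).

The gain from pooling projects goes back to Diamond (1984). Laux (2001) shows that, with identical independent tasks, paying only for complete success is optimal and the rent vanishes as tasks are added. Bond and Gomes (2009) obtain threshold contracts when payments are bounded. The closest recent work is Saig, Talgam-Cohen and Tolkowsky (2026), who allow heterogeneous and dependent tasks. When complete success is the strongest indicator of effort, they price an all-or-nothing contract by the most tempting set of tasks to neglect. My fee is a maximum of the same kind. In these multitask models, however, the agent makes no privately informed investment decision after working. Here an all-or-nothing contract would lead her to finance bad projects.

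Informed investment is central to Axelson, Strömberg and Weisbach (2009), and to Keppo and Li (2025), who study a single opportunity. The catch-up region resembles the debt contract of Innes (1990), and my optimality proof adapts his single-crossing comparison. Hüther et al. (2020) give evidence on the two methods of payment.

Section 2 presents the model and Section 3 the main results. Section 4 treats a GP without reputation. Section 5 covers large funds and the counterexamples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

The LP (he) and the GP (she) are risk neutral. The set of projects is $N=\{1,\dots,n\}$, with $n\ge2$. Each project needs an outlay $I$, and the LP commits $nI$. Uninvested capital earns zero interest.

A good project returns $R$ for sure. If project $i$ is bad, it returns $R$ with probability $p_i\in(0,1)$ and $0$ otherwise, independently of everything else. Label the projects so that $p_1$ is largest, and write
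$$p=p_1,\qquad q=1/p,\qquad \Delta=R-I.$$

The GP privately chooses a set $S\subseteq N$ of projects to work on, at cost $c(S)=\sum_{i\in S}c_i$. Nature draws $X\in\{0,1\}^n$ from a distribution $\mu$ with $\mathbb P(X_i=1)=\lambda_i\in(0,1)$. Project $i$ is good exactly when $i\in S$ and $X_i=1$. The GP then sees which projects are good and decides where to invest. I write
$$K_S=\sum_{i\in S}X_i,\qquad K=K_N,\qquad \lambda(S)=\sum_{i\in S}\lambda_i.$$

**Assumption 1.** $pR<I$.

**Assumption 2.** $0<c_i<\lambda_i\Delta$ for every $i$.

The *efficient strategy* is therefore to work on all projects and invest in exactly the good ones. Its surplus is $V=\Delta\lambda(N)-c(N)$.

Contracts obey the two restrictions of Abbas Rezaei (2021).

- **Limited liability.** Both parties receive nonnegative amounts.
- **Monotonicity.** Both parties' receipts are nondecreasing across the outcomes of the induced strategy. For the efficient strategy these are the total returns $nI+k\Delta$, $0\le k\le n$.

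A contract *implements* the efficient strategy if that strategy is optimal for the GP, with efficient investment optimal for every configuration of qualities. The last clause, also imposed in the two-project analysis, is automatic when $\mu$ has full support. Ties are broken in the LP's favor.

The GP's *rent* is her expected pay less her effort cost. The LP earns $V$ less the rent, so he prefers the method with the lower rent.

### 2.1 Deal-by-deal contract

A deal-by-deal contract consists of a separate security $s_i$ on each project. Effort requires $s_i(R)-s_i(I)\ge c_i/\lambda_i$, and rejecting a bad project requires $s_i(I)\ge p_is_i(R)$. Hence
$$s_i(I)\ge r_i:=\frac{p_ic_i}{\lambda_i(1-p_i)}.$$
The GP can secure $s_i(I)$ by doing nothing, so her rent is at least $r_i$. The security with $s_i(0)=0$, $s_i(I)=r_i$ and $s_i(R)=r_i/p_i$ attains this bound. As in Abbas Rezaei (2021), the least deal-by-deal rent is thus
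$$D=\sum_{i\in N}r_i .$$
It depends on $\mu$ only through the marginals.

## 3 Optimal Portfolio Contracting

### 3.1 Correlation structure of the portfolio

Fix a reference distribution $\mu_1$ with marginals $\lambda_i$, and let $m(A)$ be its probability that $X_i=1$ for all $i\in A$. For $0<\rho\le1$ define $\mu_\rho$ by
$$\mathbb P_\rho(X_i=1\text{ for all }i\in A)=\rho^{|A|-1}m(A),\qquad \emptyset\ne A\subseteq N. \tag{1}$$
The marginals do not depend on $\rho$. One possible reference is $m(A)=\min_{i\in A}\lambda_i$. For $n=2$ it gives the probability $\rho\min(\lambda_1,\lambda_2)$ used by Abbas Rezaei (2021).

To construct $\mu_\rho$, draw from $\mu_1$ and retain each coordinate equal to one independently with probability $\rho$. Divide the probability of each nonzero outcome by $\rho$, and assign the remainder to the zero outcome. The nonzero outcomes have total mass $\mathbb E_1\sum_{j=0}^{K-1}(1-\rho)^j$, which is nonincreasing in $\rho$. So $\mu_\rho$ is a probability distribution for $\rho$ in an interval $J$ with right endpoint $1$.

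I also use two standard classes of distributions.

- A **common-shock** distribution has $X_i=MY_i$. Here $M,Y_1,\dots,Y_n$ are independent Bernoulli variables with means $\pi,\lambda_1/\pi,\dots,\lambda_n/\pi$, where $\max_i\lambda_i\le\pi\le1$. Independence is the case $\pi=1$. These distributions satisfy (1) with $\rho=\max_i\lambda_i/\pi$, the reference being the one with the smallest $\pi$.
- A distribution is **affiliated** if $\mu(x\vee y)\mu(x\wedge y)\ge\mu(x)\mu(y)$ for all $x,y$.

### 3.2 Whole-portfolio contract

A whole-portfolio contract depends on the numbers of successful and failed investments, but not on their identities. When $R/I$ is irrational, this is the same as depending on the total return alone.

Let $w_k$ be the GP's pay after $k$ successes and no failure, and put $d_k=w_k-w_{k-1}$.

**Proposition 1 (The LP's problem).** *The least rent $W$ at which a whole-portfolio contract implements the efficient strategy is the minimum of $\mathbb Ew_K-c(N)$ subject to*
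$$0\le d_k\le\min\{(q-1)w_{k-1},\,\Delta\},\qquad 1\le k\le n, \tag{2}$$
$$\mathbb Ew_K-\mathbb Ew_{K_S}\ge c(N\setminus S),\qquad S\subsetneq N. \tag{3}$$
*The minimum is attained by a contract that pays nothing after any failure and has $w_0=pw_1$.*

The first upper bound in (2) stops the GP from gambling on a bad project. The second is monotonicity of the LP's claim.

The **catch-up contract with fee $z\ge0$** makes every increment as large as (2) allows:
$$w^z_0=z,\qquad w^z_k=\min\{qw^z_{k-1},\,w^z_{k-1}+\Delta\}.$$
Its increments are $\min\{a_kz,\Delta\}$, where $a_k=(q-1)q^{k-1}$. Its *hurdle* $h(z)$ is the number of $k\in\{1,\dots,n\}$ with $a_kz<\Delta$. With $h=h(z)$,
$$w^z_k=zq^{k\wedge h}+\Delta(k-h)^+. \tag{4}$$

Define
$$G_h(S)=\mathbb E\,q^{K_S\wedge h},\qquad L_h(S)=\mathbb E(K_S-h)^+,$$
and, for $S\subsetneq N$,
$$z_S=\max_{1\le h\le n}\frac{c(N\setminus S)-\Delta\,[L_h(N)-L_h(S)]}{G_h(N)-G_h(S)},\qquad z^*=\max_{S\subsetneq N}z_S. \tag{5}$$
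Terms with a zero denominator are omitted. The denominator for $h=n$ is always positive.

Finally, let $\nu_{S,h}$ be the distribution of $K_S$ reweighted by the geometric part of pay:
$$\nu_{S,h}(k)=\frac{q^{k\wedge h}\,\mathbb P(K_S=k)}{G_h(S)}.$$
For the given $p$, call $\mu$ **$h$-regular** if $\nu_{N,h}$ first-order stochastically dominates $\nu_{S,h}$ for every $S\subseteq N$. Call it **regular** if this holds for all $h\in\{1,\dots,n\}$.

**Proposition 2 (Optimal whole-portfolio contract).**

*(a) For every $\mu$, the contract $w^z$ satisfies (3) if and only if $z\ge z^*$. Moreover $0<z^*<\Delta/(q-1)$.*

*(b) Let $h=h(z^*)$. If $\mu$ is $h$-regular, then $w^{z^*}$ is optimal among all whole-portfolio contracts that implement the efficient strategy, and*
$$W=z^*G_h(N)+\Delta L_h(N)-c(N).$$

*(c) Suppose $\mu$ has full support. A catch-up contract is optimal for every cost vector satisfying Assumption 2 if and only if $\mu$ is regular.*

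Any other schedule satisfying (2) with the same expected pay shifts money toward outcomes with fewer successes. Regularity ensures that such a shift never makes shirking less attractive. When regularity fails, flattening the schedule at a suitable point hurts some shirking strategy more than it hurts full effort.

**Proposition 3 (Regular distributions).** *Every distribution with $n=2$ is regular, and so is every common-shock distribution. Every affiliated distribution is $n$-regular. For $n=3$ there are distributions with full support that are not regular.*

For $n=2$ and $c_1=c_2$, the terms with $h=2$ in (5) give the two fees in Proposition 2 of Abbas Rezaei (2021). That solution does not enforce monotonicity of the LP's claim, and the terms with $h=1$ supply the correction.

For example, take two independent projects with $\lambda_i=1/2$, $c_i=1$, $p=1/4$, $I=2$ and $R=5$. The geometric contract has fee $8/21$ and pays $32/7$ for a second success that is worth only $3$. Formula (5) gives the fee $5/9$.

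### 3.3 Comparing the two methods

Call a fund **balanced** if $z^*=z_\emptyset$, so that doing nothing is the GP's most tempting deviation. For two projects with equal costs and $h(z^*)=2$, this is the high-correlation regime $\rho\ge\rho^*$ of Abbas Rezaei (2021).

**Proposition 4 (Balanced funds).** *For every $\mu$, we have $W\ge z_\emptyset>0$. If the fund is balanced, then $w^{z^*}$ is optimal, whether or not $\mu$ is regular, and*
$$W=z_\emptyset\le r_1<D.$$
*A fund with exchangeable $X$ and equal effort costs is balanced.*

A balanced fund thus leaves the GP no more rent than project 1 would leave her on its own. The main comparison needs neither balance nor regularity.

**Proposition 5 (Correlation threshold).** *Take any $n\ge2$ and any reference distribution with $m(N)>0$. Along the family (1), the rent $W(\rho)$ is strictly decreasing on $J$.*

*Hence there is $\rho^{**}\in[0,1]$ such that, for $\rho\in J$, the LP strictly prefers whole-portfolio contracting if $\rho>\rho^{**}$ and deal-by-deal contracting if $\rho<\rho^{**}$. If the fund is balanced at $\rho$, then $\rho^{**}\le\rho$.*

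To see why, suppose the correlation rises from $\rho$ to $\rho/\tau$. The LP can count each success only with probability $\tau$, divide the resulting bonus by $\tau$, and pay the expected value. Under this new contract every choice of effort earns what it earned before. The schedule is also smoother, which leaves room for a larger reward when all projects succeed. The LP uses this room to cut the rent.

## 4 Non-Reputable GP

Suppose the LP must also deter impostors who have no projects. Following Axelson, Strömberg and Weisbach (2009), a security may then pay the GP only if its proceeds exceed the capital committed to it. The two-project conclusion that this favors whole-portfolio contracting extends to every $n$ and every $\mu$.

**Proposition 6 (Non-reputable GP).** *Under this restriction, a deal-by-deal contract that induces effort on all projects gives the LP at most*
$$V-D-\sum_{i\in N}(1-\lambda_i)(I-p_iR).$$
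*Some whole-portfolio contract gives him $V-W-\mathbb P(K=0)(I-pR)$. Its advantage is therefore at least*
$$D-W+\sum_{i\ge2}(1-\lambda_i)(I-p_iR).$$

With separate securities the GP finances every bad project. With the pooled security she finances at most one, and only when she has found nothing good.

## 5 Extension

### 5.1 Large funds

**Proposition 7 (Rent in a large fund).** *Fix $p,\delta\in(0,1)$. There are $n_0$ and $\kappa>0$, depending only on $p$ and $\delta$, with the following property. Consider a common-shock fund with $n\ge n_0$ and*
$$\delta\Delta\le c_i\le(1-\delta)\lambda_i\Delta\qquad\text{for all }i.$$
*Then the fund is balanced, so $W<D$, and*
$$\kappa\,\Delta\,p^{v}\le W\le\frac{\Delta}{1-p}\,p^{v},\qquad\text{where } v=\frac{V}{\pi\Delta}\ge\delta^2n .$$

The optimal hurdle lies within a constant of $v$. Below the hurdle, each missing success multiplies pay by $p$, which leaves a fee of order $\Delta p^v$. For given marginals and costs, the common shock multiplies the exponent by $1/\pi$. By contrast, $D$ grows linearly in $n$ when the $p_i$ are bounded away from zero.

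### 5.2 Other changes in correlation

With two projects, (1) covers every increase in a positive probability that both are good. With more projects, correlation can also rise inside one part of the portfolio only.

**Proposition 8 (Correlation can favor deal-by-deal contracting).**

*(a) There is a three-project fund with equal effort costs and two affiliated distributions $\mu,\mu'$ with full support such that $W(\mu)<D<W(\mu')$. The probability that $X_i=1$ for all $i\in A$ is larger under $\mu'$ for $A=\{1,2\}$ and unchanged for every other $A$.*

*(b) For every sufficiently large $n$, there is a fund with equal $c_i$ and equal $p_i$ for which $W<D$ under independence. When projects $2,\dots,n$ are instead positively correlated through a common factor, with the same marginals, $W-D$ is at least a positive constant times $n$.*

In both examples the GP is tempted to neglect one difficult project. Correlation among the remaining projects makes it easier for her to collect high pay without it.

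## 6 Conclusion

The correlation threshold of the two-project model holds for any number of projects when correlation rises as in (1). It can fail when correlation rises only within part of the portfolio. For regular distributions and for balanced funds, a catch-up contract with an explicit fee is a cheapest way to implement the efficient strategy on a whole-portfolio basis. Outside the cases covered by Propositions 2 and 4, I have only the linear program of Proposition 1 and no closed form.

## 7 Appendix: Proofs

Put $\bar z=\Delta/(q-1)$. Assumption 1 is equivalent to $\bar z<I$. A sequence $w$ is *feasible* if it satisfies (2) and (3).

### 7.1 Proof of Proposition 1

Take an implementing contract. Monotonicity gives $0\le d_k\le\Delta$. Suppose there are $k-1$ good projects and project 1 is bad. Adding project 1 to the good ones earns the GP at least $pw_k$, so $w_{k-1}\ge pw_k$. This proves (2). She can also work on $S$ and then invest efficiently, which gives (3).

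Conversely, take a feasible $w$ and pay zero after any failure. A GP with $k$ good projects who finances $a\le k$ good ones and $b$ bad ones earns at most
$$p^bw_{a+b}\le w_a\le w_k.$$
Efficient investment is therefore optimal after every choice of effort, and (3) makes full effort optimal.

The sequence $\bar z+k\Delta$ is feasible by Assumption 2. If a feasible $w$ has $w_0>\bar z$, subtracting $w_0-\bar z$ from every term keeps it feasible and lowers its cost. So the minimum is attained on the compact set of feasible sequences with $w_0\le\bar z$. On this set $w_k<I+k\Delta$, so the LP's limited liability holds.

Choose a minimizer with the smallest $w_0$, and suppose $d_1<(q-1)w_0$. Then also $d_1<\Delta$, so lowering $w_0$ alone by a small $\epsilon$ preserves (2). This lowers $\mathbb Ew_{K_S}$ by $\epsilon\mathbb P(K_S=0)\ge\epsilon\mathbb P(K=0)$. Thus (3) is preserved and the cost does not rise, a contradiction. Hence $w_0=pw_1$. ∎

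### 7.2 Proof of Proposition 2

**Part (a).** Fix $S\subsetneq N$ and let $T=N\setminus S$. Put
$$\beta_k=\mathbb P(K\ge k)-\mathbb P(K_S\ge k)\ge0,$$
so that $\sum_{k=1}^n\beta_k=\lambda(T)$. Since $a_k$ is increasing,
$$\mathbb Ew^z_K-\mathbb Ew^z_{K_S}=\sum_{k=1}^n\beta_k\min\{a_kz,\Delta\}=\min_{0\le h\le n}\Big\{z\sum_{k\le h}a_k\beta_k+\Delta\sum_{k>h}\beta_k\Big\}, \tag{6}$$
with the minimum attained at $h(z)$. The two sums in braces equal $G_h(N)-G_h(S)$ and $L_h(N)-L_h(S)$.

If the first sum vanishes, the expression in braces is $\Delta\lambda(T)$, which exceeds $c(T)$. Hence (3) holds for $S$ exactly when $z\ge z_S$.

The expression (6) is continuous in $z$, is zero at $z=0$, and equals $\Delta\lambda(T)$ at $\bar z$. So $0<z_S<\bar z$, and the constraint for $S$ binds at $z_S$.

**Part (b).** Choose $S$ with $z_S=z^*$. Its constraint binds, so by the preceding argument $G_h(S)<G_h(N)$.

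Let $w$ be feasible and put $u=w-w^{z^*}$. By (2) and (4), $u_k\le qu_{k-1}$ for $k\le h$, and $u_k\le u_{k-1}$ for $k>h$. Therefore $f_k=u_k/q^{k\wedge h}$ is nonincreasing. By $h$-regularity,
$$\frac{\mathbb Eu_{K_S}}{G_h(S)}=\sum_kf_k\,\nu_{S,h}(k)\ge\sum_kf_k\,\nu_{N,h}(k)=\frac{\mathbb Eu_K}{G_h(N)}.$$
The constraint for $S$ holds for $w$ and binds for $w^{z^*}$, so
$$\mathbb Eu_K\ge\mathbb Eu_{K_S}\ge\frac{G_h(S)}{G_h(N)}\,\mathbb Eu_K.$$
The ratio is less than one. Hence $\mathbb Eu_K\ge0$, and $w^{z^*}$ is optimal. The formula for $W$ follows from (4).

**Part (c).** Sufficiency follows from (b). For necessity, suppose that for some $S$, $h$ and $j$,
$$\nu_{S,h}(\{k\ge j\})>\nu_{N,h}(\{k\ge j\}). \tag{7}$$
Then $T=N\setminus S$ is nonempty. Choose $z>0$ with $a_hz<\Delta$ and, if $h<n$, with $a_{h+1}z>\Delta$.

I first construct costs for which only the constraint for $S$ binds at $w^z$. Let $H(A)=\mathbb Ew^z_{K_A}$, and let $d_k$ denote the increments of $w^z$. For distinct $i,l\notin A$,
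$$H(A\cup\{i,l\})-H(A\cup\{i\})-H(A\cup\{l\})+H(A)=\mathbb E\big[X_iX_l(d_{K_A+2}-d_{K_A+1})\big]. \tag{8}$$
The increments are positive and nondecreasing, with $d_2>d_1$. By full support, (8) is strictly positive. Hence $F(A)=H(N)-H(N\setminus A)$ has positive marginal values, which strictly decrease as $A$ grows. The constraints (3) for $w^z$ read $c(A)\le F(A)$ for nonempty $A$.

I use the averaging construction of Shapley (1971). For $i\in T$, let $c_i$ be the average of $F(P\cup\{i\})-F(P)$ over all orderings of $T$, where $P$ is the set of predecessors of $i$. Then $c(T)=F(T)$.

Let $\emptyset\ne A\subsetneq T$. In each ordering, replacing $P$ by $P\cap A$ shows that the marginal values of the members of $A$ sum to at most $F(A)$. The inequality is strict if the ordering starts outside $A$. Thus $c(A)<F(A)$.

For $i\in S$, put $c_i=\epsilon$. If $\epsilon>0$ is small, every $A\not\subseteq T$ satisfies
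$$c(A)\le F(A\cap T)+n\epsilon<F(A).$$
Also $0<c_i\le F(\{i\})<\lambda_i\Delta$ for every $i$, by $d_1<\Delta$ and full support. So Assumption 2 holds. Any smaller fee violates the constraint for $S$, because $\beta_1>0$ in (6). Hence $w^z$ is the cheapest feasible catch-up contract.

Now put
$$u_k=q^{k\wedge h}\big(\alpha-\mathbf 1\{k\ge j\}\big).$$
At $\alpha=\nu_{N,h}(\{k\ge j\})$, inequality (7) gives $\mathbb Eu_{K_S}<\mathbb Eu_K=0$. Lower $\alpha$ slightly, so that $\mathbb Eu_{K_S}<\mathbb Eu_K<0$.

We have $u_k\le qu_{k-1}$ for $k\le h$ and $u_k\le u_{k-1}$ for $k>h$. So $w^z+\eta u$ respects every binding inequality in (2) and (3) for all $\eta>0$. The other inequalities are strict at $w^z$ and survive for small $\eta$. This contract is feasible and strictly cheaper than $w^z$. ∎

### 7.3 Proof of Proposition 3

*Two projects.* Only the case $|S|=1$ needs checking, and then $K_S\le1$. Dominance follows from
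$$\nu_{S,h}(0)=\frac{\mathbb P(K_S=0)}{G_h(S)}\ge\frac{\mathbb P(K=0)}{G_h(N)}=\nu_{N,h}(0).$$

*Independent projects.* A sum of independent Bernoulli variables has a log-concave mass function supported on an interval. Thus $b_k=\mathbb P(K_S=k)$ satisfies $b_{k-1}b_l\le b_kb_{l-1}$ for $k<l$.

Adding project $i$ gives the masses $b'_k=(1-\lambda_i)b_k+\lambda_ib_{k-1}$, so $b'_kb_l\le b_kb'_l$ for $k<l$. This likelihood-ratio ordering survives reweighting by $q^{k\wedge h}$, and it implies first-order dominance. Adding the projects outside $S$ one at a time proves regularity. The argument also allows $\lambda_i=1$.

*Common shock.* Let a superscript $Y$ refer to the independent vector $Y$. For $j\ge1$,
$$\nu_{S,h}(\{k\ge j\})=\nu^Y_{S,h}(\{k\ge j\})\cdot\frac{\pi G^Y_h(S)}{1-\pi+\pi G^Y_h(S)}.$$
Neither factor decreases when $S$ is replaced by $N$.

*Affiliation.* The inequality of Fortuin, Kasteleyn and Ginibre (1971) states that two nondecreasing functions on $\{0,1\}^n$ have nonnegative covariance under an affiliated distribution. The distribution proportional to $\mu(x)q^{\sum_{i\in S}x_i}$ is affiliated. Write $\tilde{\mathbb E}$ for its expectation. Then
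$$\nu_{N,n}(\{k\ge j\})\ge\frac{\tilde{\mathbb E}\big[q^{K-K_S}\mathbf 1\{K_S\ge j\}\big]}{\tilde{\mathbb E}\,q^{K-K_S}}\ge\tilde{\mathbb E}\,\mathbf 1\{K_S\ge j\}=\nu_{S,n}(\{k\ge j\}).$$

*Failure of regularity.* Put mass $1/2$ on each of $(1,1,0)$ and $(0,0,1)$. With $S=\{1,2\}$, $h=3$ and $j=2$, the two sides of (7) are $q^2/(q^2+1)$ and $q^2/(q^2+q)$. So (7) holds, and it persists for nearby distributions with full support. ∎

### 7.4 Proof of Proposition 4

Let $w$ be feasible. The map $x\mapsto\min\{qx,x+\Delta\}$ is increasing, so induction gives $w_k\le w_k^{w_0}$. Hence $w^{w_0}$ satisfies (3) for $S=\emptyset$, and $w_0\ge z_\emptyset$. The same constraint says that the rent of $w$ is at least $w_0$. Thus $W\ge z_\emptyset$.

In a balanced fund, $w^{z_\emptyset}$ is feasible and its constraint for $\emptyset$ binds, so its rent is $z_\emptyset$. Its constraint for $S=\{1\}$ then gives $\lambda_1(q-1)z_\emptyset\le c_1$, that is, $z_\emptyset\le r_1$.

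Finally, let $X$ be exchangeable, let costs be equal, and take $z=z_\emptyset$. The payoff $\mathbb Ew^z_{K_S}-c(S)$ depends only on $|S|$, and it is convex in $|S|$ because (8) is nonnegative. It equals $z$ at both $|S|=0$ and $|S|=n$. It is therefore at most $z$ in between, and the fund is balanced. ∎

### 7.5 Proof of Proposition 5

Let $\rho<\rho'$ belong to $J$, put $\tau=\rho/\rho'$, and let $w$ be optimal at $\rho$. Let $B_k$ be binomial with parameters $k$ and $\tau$. Define
$$w'_k=w_0+\frac{\mathbb Ew_{B_k}-w_0}{\tau}.$$

*Step 1: expected pay is preserved for every choice of effort.* There are coefficients $e_j$ with $w_k=w_0+\sum_{j=1}^ne_j\binom kj$ for $0\le k\le n$. Since $\mathbb E\binom{B_k}{j}=\tau^j\binom kj$,
$$w'_k=w_0+\sum_{j=1}^ne_j\tau^{j-1}\binom kj.$$
By (1), for $j\ge1$,
$$\mathbb E_\rho\binom{K_S}{j}=\rho^{j-1}\sum_{A\subseteq S,\ |A|=j}m(A).$$
Therefore $\mathbb E_{\rho'}w'_{K_S}=\mathbb E_\rho w_{K_S}$ for every $S\subseteq N$. So at $\rho'$ the sequence $w'$ satisfies (3) and has rent $W(\rho)$.

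*Step 2: $w'$ satisfies (2).* Write $B=B_{k-1}$. Conditioning on the last of the $k$ trials gives
$$d'_k:=w'_k-w'_{k-1}=\mathbb E\,d_{B+1}\in[0,\Delta].$$
Moreover,
$$(q-1)w'_{k-1}-d'_k=\mathbb E\big[(q-1)w_B-d_{B+1}\big]+(q-1)(\tau^{-1}-1)(\mathbb Ew_B-w_0). \tag{9}$$
Both terms are nonnegative because $w$ satisfies (2).

*Step 3: both upper bounds are strict at $k=n$.* The variable $B_{n-1}$ takes every value in $\{0,\dots,n-1\}$ with positive probability.

Some $d_k$ is below $\Delta$. Otherwise all constraints (3) would be strict by Assumption 2, and $(1-\epsilon)w$ would be feasible and cheaper. Hence $d'_n<\Delta$.

If $d_1>0$, the second term in (9) is positive at $k=n$, since $n\ge2$. If $d_1=0$, the first term is positive, since $w_0>0$ by Section 7.4. Hence $d'_n<(q-1)w'_{n-1}$.

*Step 4: the rent can be lowered.* By Step 3, raising $w'_n$ by a small $\epsilon>0$ preserves (2). Since $K_S<n$ for $S\ne N$, this raises the left side of every constraint (3) by
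$$\eta=\epsilon(\rho')^{n-1}m(N)>0.$$
Now multiply all payments by $\theta=c(N)/(c(N)+\eta)<1$. This preserves (2). It also preserves (3), because for every $T\subseteq N$,
$$\theta\,(c(T)+\eta)-c(T)=\frac{\eta\,(c(N)-c(T))}{c(N)+\eta}\ge0.$$
The resulting rent is
$$\theta\,(W(\rho)+c(N)+\eta)-c(N)=\theta W(\rho).$$
Since $W(\rho)>0$, it follows that $W(\rho')<W(\rho)$.

The rent $D$ does not depend on $\rho$, so
$$\rho^{**}=\inf\big(\{\rho\in J:W(\rho)\le D\}\cup\{1\}\big)$$
is the required threshold. The last claim follows from Proposition 4. ∎

### 7.6 Proof of Proposition 6

A separate security now has $s_i(0)=s_i(I)=0$. Effort requires $\lambda_i(1-p_i)s_i(R)\ge c_i$. The GP then finances project $i$ even when it is bad, which destroys expected surplus $(1-\lambda_i)(I-p_iR)$. Her rent is at least $p_is_i(R)\ge r_i$. This proves the first bound.

For the second, take the contract of Proposition 1, with $w_0=pw_1$, and change the payment for making no investment to zero. No action pays more than before. With $k\ge1$ good projects the GP still obtains $w_k$. With none she obtains $pw_1=w_0$ by financing project 1 alone. Her continuation values are unchanged, so full effort remains optimal and her rent is $W$. The lost surplus is $\mathbb P(K=0)(I-pR)$.

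The new equilibrium outcome $(n-1)I$ is consistent with monotonicity, because
$$w_1=\frac{d_1}{1-p}\le\frac{\Delta}{1-p}<R.$$
The final bound follows from $\mathbb P(K=0)\le1-\lambda_1$. ∎

### 7.7 Proof of Proposition 7

For every $w$ and $S$,
$$\mathbb Ew_{K_S}-w_0=\pi\big(\mathbb Ew_{K^Y_S}-w_0\big).$$
Replacing $X$ by $Y$ and $c_i$ by $c_i/\pi$ therefore leaves every $z_S$ unchanged. It preserves the assumed cost bounds and replaces $V$ by $V/\pi$. By Proposition 4, it suffices to bound $z_\emptyset$ and prove balance for independent projects, allowing $\lambda_i=1$.

Put
$$z=z_\emptyset,\qquad w=w^z,\qquad h=h(z)\ge1,\qquad b=\frac1{1-p},\qquad \gamma=\frac{c(N)}{\Delta}.$$
The cost bounds give $\lambda_i\ge\delta$ and $v=\lambda(N)-\gamma\ge\delta^2n$. Since $a_hz<\Delta$, we have $zq^h<b\Delta$. By (4),
$$\Delta(k-h)^+\le w_k-z\le\Delta(k-h)^++b\Delta. \tag{10}$$
As $\mathbb Ew_K-z=c(N)$, it follows that
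$$\gamma-b\le\mathbb E(K-h)^+\le\gamma.$$

*Upper bound.* Let $t=\lambda(N)-h$. Then $t\le\mathbb E(K-h)^+\le\gamma$, so $h\ge v$. Hence $z\le b\Delta p^v$.

*Lower bound.* For large $n$, $y:=\gamma-b\ge\delta n/2$. The variance of $K$ is at most $n/4$, so
$$2y\le2\,\mathbb E(K-h)^+=t+\mathbb E|K-h|\le t+\sqrt{t^2+n/4}.$$
Either $t\ge y$, or squaring gives $4y^2-4yt\le n/4$. In both cases $t\ge y-1/(8\delta)$, and so
$$h\le v+b+\frac1{8\delta}.$$
For large $n$ we also have $t>0$, so $h<n$ and $a_{h+1}z\ge\Delta$. Therefore
$$z\ge\frac{\Delta p^h}{q-1}\ge\kappa\Delta p^v,\qquad \kappa=\frac{p^{\,b+1/(8\delta)}}{q-1}.$$

*Balance.* Let $U(S)=\mathbb Ew_{K_S}-z-c(S)$, so that $U(\emptyset)=U(N)=0$. Suppose a maximizer $S$ has $U(S)>0$. Then $S$ is nonempty and there is some $j\notin S$. By maximality and independence,
$$\lambda_j\Delta\,\mathbb P(K_S\ge h)\le\lambda_j\,\mathbb E\,d_{K_S+1}\le c_j\le(1-\delta)\lambda_j\Delta.$$
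Thus $\mathbb P(K_S<h)\ge\delta$.

Let $\sigma^2\le|S|/4$ be the variance of $K_S$. Chebyshev's inequality gives $(\lambda(S)-h)^+\le\sigma/\sqrt\delta$. Hence
$$\mathbb E(K_S-h)^+\le\frac{\sigma}{\sqrt\delta}+\sigma\le\sqrt{|S|/\delta}.$$
With (10) and $U(S)>0$, this yields $\delta|S|<\sqrt{|S|/\delta}+b$. So $|S|\le\ell$ for a constant $\ell$ depending only on $p$ and $\delta$. But $w_k\le q^kz$, and therefore
$$\delta\Delta\le c(S)<q^\ell z\le b\Delta\,p^{\delta^2n-\ell}.$$
This is false for large $n$. Hence $U\le0$, the contract $w^{z_\emptyset}$ is feasible, and the fund is balanced. ∎

### 7.8 Proof of Proposition 8

**Part (a).** Let $I=200$, $R=350$, $c_i=1$ and $(p_1,p_2,p_3)=(1/2,1/5,1/5)$. The table gives probabilities in hundredths.

| $X_1X_2X_3$ | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $\mu$ | 27 | 21 | 21 | 21 | 1 | 1 | 1 | 7 |
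| $\mu'$ | 42 | 6 | 6 | 36 | 1 | 1 | 1 | 7 |

Both distributions have marginals $(1/2,1/2,1/10)$. Assumptions 1 and 2 hold, and
$$D=2+\tfrac12+\tfrac52=5.$$
The probability that $X_1=X_2=1$ rises from $0.28$ to $0.43$. The corresponding probabilities for all other sets are unchanged.

Write the first four entries of a row as $b_0,b_1,b_1,b_2$. Affiliation reduces to
$$b_0b_2\ge b_1^2,\qquad b_0\ge b_1,\qquad 7b_1\ge b_2,\qquad 7b_0\ge\max(b_1,b_2),\qquad 7\ge1.$$
Both rows satisfy these inequalities.

With $q=2$, the values of $G_3(S)$ are as follows.

| $S$ | $\emptyset$ | $\{3\}$ | $\{1\}$ or $\{2\}$ | $\{1,3\}$ or $\{2,3\}$ | $\{1,2\}$ | $N$ |
|---|---|---|---|---|---|---|
| $\mu$ | 1 | 1.1 | 1.5 | 1.68 | 2.28 | 2.61 |
| $\mu'$ | 1 | 1.1 | 1.5 | 1.68 | 2.43 | 2.76 |

For $z\le100/33$ the hurdle is $3$, and (3) reads $z[G_3(N)-G_3(S)]\ge3-|S|$. At $z=100/33$ all these constraints hold under both distributions, with equality for $S=\{1,2\}$. So $z^*=100/33$ in both cases. Propositions 2 and 3 give
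$$W(\mu)=\frac{261}{33}-3=\frac{54}{11}<5<\frac{59}{11}=\frac{276}{33}-3=W(\mu').$$

**Part (b).** Let $\Delta=40$, $I>10$, $p_i=1/5$ and $c_i=1$. Let $\lambda_1=1/20$ and $\lambda_i=1/2$ for $i\ge2$. Assumptions 1 and 2 hold, and $D=(n+9)/2$. Under independence, Proposition 7 with $\delta=1/40$ gives $W<D$ for large $n$.

Now draw $\Theta$ uniformly from $[0,1]$. Given $\Theta$, let $X_2,\dots,X_n$ be independent Bernoulli variables with mean $\Theta$. Keep $X_1$ independent of all of these. For $S=\{2,\dots,n\}$, the count $K_S$ is uniform on $\{0,\dots,n-1\}$. The constraint (3) for $S$ therefore reads
$$\frac{w_n-w_0}{20n}\ge1.$$
Since increments are at most $40$, every feasible $w$ satisfies $w_k\ge40(k-n/2)^+$. The GP's rent is at least her payoff from working on $S$, so
$$W\ge\frac{40}{n}\sum_{k=0}^{n-1}\Big(k-\frac n2\Big)^+-(n-1)\ge5(n-2)-(n-1)=4n-9.$$
Hence $W-D\ge(7n-27)/2$. ∎
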